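# COMPLETE VECTOR INVARIANTS OF GRAPHS IN $\mathbb R^n$ WITH POLYLOGARITHMIC DISTORTION OF THE RIGID HAUSDORFF DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A complete and Lipschitz continuous invariant of Euclidean graphs can still give almost equal values to very different shapes. For any fixed dimension $n$, this paper maps all graphs on at most $m$ vertices in $\mathbb R^n$ to vectors of polynomial length. The $L_\infty$ distance between these vectors approximates, within a factor $O(\log^2m)$, a Hausdorff distance on vertices and edges minimized over rigid motions. Below half of the smallest inter-vertex distance, this Hausdorff distance is exactly the size of the least perturbation relating two graphs. The invariant is computable and invertible in polynomial real-RAM time. It uses random tables that are drawn once, and with high probability the bound holds for all graphs simultaneously.

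The choices of norm and distance both matter. The Euclidean norm forces distortion $\Omega(\sqrt m)$. For the rigid bottleneck distance between arbitrary $m$-point clouds and $n\ge2$, the best distortion of $L_\infty$ vectors of polynomial length is $m^{n/(n+1)}$ up to logarithmic factors.

## 1 MOTIVATIONS, THE PROBLEM OF INVERSE CONTINUITY, AND CONTRIBUTIONS

The shape of a molecule is described by the positions of its atoms and the bonds between them. A *Euclidean graph* $G\subset\mathbb R^n$ has a non-empty finite set $V(G)$ of distinct unordered vertices, some pairs of which are joined by straight edges. Two graphs have the same shape if a rigid motion from $\mathrm{SE}(n)$ maps one onto the other.

The paper [NCD] introduced the Nested Centered Distribution, a complete invariant that changes by at most $2\varepsilon$ when vertices move by at most $\varepsilon$. Its authors propose invariants as coordinates on a map of all molecules, and they use small distances between invariants to find near-duplicates. Both uses call for the converse estimate: close invariants should come from close graphs.

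Their complete invariant is also compared by nested optimal matchings. Their experiments therefore begin with incomplete sorted vectors, compared by $L_\infty$, the largest difference of coordinates. This raises the question of how well a plain vector can describe a shape.

Let $W(G,F)$ be the least $\varepsilon$ such that, after a rigid motion, some graph isomorphism $G\to F$ moves every vertex by at most $\varepsilon$. It is infinite for non-isomorphic graphs. For *clouds* (graphs without edges), it is the rigid bottleneck distance.

To compare all graphs by a finite distance, put
$$\widehat G=\{(p,q): p=q\in V(G)\text{ or }pq\text{ is an edge of }G\}\subset\mathbb R^n\times\mathbb R^n$$
and use the norm $\max\{|p|,|q|\}$. The Hausdorff distance $d_H$ between finite sets is the largest distance from a point of either set to the other set. The *rigid Hausdorff distance* is
$$H(G,F)=\min_{g\in \mathrm{SE}(n)}d_H\big(\widehat G,\widehat{g(F)}\big).$$
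By Lemma 3.1, $H=W$ whenever $H$ is less than half of the smallest inter-vertex distance in both graphs. This is the regime of atomic vibrations.

**Problem 1.1** (vector invariant with a stable inverse). *For a fixed $n$, find a map $I$ from graphs on at most $m$ vertices in $\mathbb R^n$ to $\mathbb R^K$ with the following properties.*

*(a) Completeness: $I(G)=I(F)$ exactly when a rigid motion maps $G$ onto $F$.*

*(b) Two-sided continuity: $H(G,F)/D\le\|I(G)-I(F)\|_\infty\le H(G,F)$ for all $G,F$, with a distortion $D$ polylogarithmic in $m$.*

*(c) Invertibility: a rigid copy of $G$ can be recovered from $I(G)$.*

*(d) Computability: the length $K$ and the times of computing and inverting $I$ are polynomial in $m$.* ∎

**The main contribution** is the Stable Pose Vector, which solves Problem 1.1 with $D=O(\log^2m)$ after a one-time random choice (Theorem 4.4). It needs no general position and no bounds on degrees, diameters or inter-vertex distances. Theorem 5.2 finds the optimal exponent of distortion when $H$ is replaced by $W$ on clouds.

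Throughout, $m\ge2$, hidden constants may depend on $n$, and $x_+=\max\{x,0\}$. Time counts arithmetic operations, comparisons, square roots, integer parts and extractions of binary exponents of real numbers.

## 2 PAST WORK ON STABLE INVARIANTS AND METRIC EMBEDDINGS

**Complete invariants** with polynomial-time Lipschitz continuous metrics were built for clouds by Widdowson & Kurlin (2023) and for graphs in [NCD]. These results bound the change of an invariant from above only.

**Bi-Lipschitz invariants** under group actions include the max filters of Cahill et al. (2025). Sverdlov et al. (2025) study bi-Lipschitz models of clouds under both rigid motions and permutations. For permutations alone, Dym et al. (2025) prove polynomial upper bounds and an $\Omega(\sqrt m)$ lower bound on the distortion of sorting-based embeddings. We know no earlier vector of polynomial length with distortion $m^{o(1)}$ for the rigid Hausdorff distance, even for clouds in the plane.

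**Canonical positions** cannot in general be chosen continuously (Dym et al., 2024). The recent method of Sanchez et al. (2026) is locally Lipschitz almost everywhere. Dym et al. (2024) restore continuity by averaging over weighted frames. Our poses are a continuous version of the farthest-point alignments of Goodrich et al. (1999).

**Embeddings into $L_\infty$** of the Hausdorff distance in low dimensions were found by Farach-Colton & Indyk (1999). The features in Definition 4.2 are distance functions of the same kind. Rotations add a difficulty: a nearly symmetric graph has many competing positions, and each must be assigned to fixed coordinates of a vector. Lemma 3.5 overcomes this difficulty.

**Borrowed techniques** include the halving argument of Littlestone (1988), the memoryless random shifts of Miller et al. (2013), and the reuse of coordinates across scales from Assouad (1983). Theorem 5.2(b) adapts the random subsets of Bourgain (1985) and Matoušek (1996). All the required versions are proved in the appendices.

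## 3 POSES OF A GRAPH AND THE STABLE SELECTION OF ONE POSE

**Lemma 3.1** (distances). *The distance $H$ is a metric on rigid classes of graphs, and $H\le W$. If all inter-vertex distances within $G$ and within $F$ exceed $2H(G,F)$, then $H(G,F)=W(G,F)$.* ∎

Gram–Schmidt coordinates are unstable for nearly degenerate bases. The next definition divides each base vector by the radius of the whole remaining cloud instead of by its own length.

**Definition 3.2** (poses). Choose vertices $p_0,\dots,p_{n-1}$ of $G$, with repetitions allowed. For every vertex $q$, set $q^1=q-p_0$. For $i=1,\dots,n-1$, set
$$\rho_i=\max_q|q^i|,\qquad v_i=p_i^i/\rho_i,\qquad y_i(q)=q^i\cdot v_i,\qquad q^{i+1}=q^i-y_i(q)v_i,$$
where $v_i=0$ if $\rho_i=0$. Put $y_n(q)=\det(v_1,\dots,v_{n-1},q^n)$ and $y=(y_1,\dots,y_n)$. The resulting *pose* is the pair $(Y,a)$ with
$$Y=\{8^{-n}(y(p),y(q)):(p,q)\in\widehat G\}\subset\mathbb R^{2n},\qquad a=8^{-n}\max_{1\le i<n}(\rho_i-|p_i^i|).$$
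The number $a\ge0$ is the *defect*, taken to be $0$ for $n=1$. Let $\mathcal P(G)$ be the set of all poses. Distances between points of poses are measured by $L_\infty$. ∎

**Example 3.3.** Let $G\subset\mathbb R^2$ have the vertices $p_0=(0,0)$, $(4,0)$ and $(0,3)$. For $p_1=(4,0)$, the map $y$ is the identity and $a=0$. For $p_1=(0,3)$, the map $y$ is a rotation scaled by $3/4$, and $a=1/64$. ∎

**Lemma 3.4** (properties of poses). *The set $\mathcal P(G)$ is invariant under rigid motion and has at most $m^n$ elements. Put $c=(2\sqrt n\,64^n)^{-1}$.*

*(a) Some pose has $a=0$. For every such pose, $8^nY=\widehat{g(G)}$ for a rigid motion $g$.*

*(b) Every $(Y,a)\in\mathcal P(G)$ has a partner $(Y',a')\in\mathcal P(F)$ with $d_H(Y,Y')\le H(G,F)$ and $|a-a'|\le H(G,F)$.*

*(c) All $(Y,a)\in\mathcal P(G)$ and $(Y',a')\in\mathcal P(F)$ satisfy $\max\{d_H(Y,Y'),a,a'\}\ge cH(G,F)$.* ∎

By part (c), one pose of small defect from each graph suffices to detect their difference. We now state the selection step for abstract vectors.

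For positive integers $N,d,Q$, a *marked set* is a set $A\subset[0,\infty)\times[0,Q]^d$ of at most $N$ points $b=(b_0,b_1,\dots,b_d)$, at least one of which has $b_0=0$. Marked sets are compared by $d_H$ based on $L_\infty$. Put
$$\ell=\lfloor\log_2N\rfloor,\qquad U=d(Q+3),\qquad L=\lceil\log_2U\rceil+2,\qquad T=\ell(L+4)+4. \tag{1}$$

**Lemma 3.5** (stable selection). *One can sample a family $\Psi$ of polynomially many functions from marked sets to $[0,1]$, each computable in polynomial time, where the polynomials are in $N,d,Q$. Property (a) always holds, and (b) holds with probability at least $1-e^{-N}$.*

*(a) Every $\psi\in\Psi$ is $2$-Lipschitz.*

*(b) Let $A,B$ be any marked sets such that $\max_{i\ge1}|b_i-b'_i|>2T+3$ for all $b\in A$, $b'\in B$ with $b_0,b'_0<T$. Then some $\psi\in\Psi$ has $\psi(A)=1$ and $\psi(B)=0$.*

*If $T$ is replaced by $4\ell+4$, both properties hold for an explicit family of at most $(2U)^{\ell+2}$ such functions.* ∎

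The proof repeatedly halves a marked set by a cut in one coordinate. Naming all the cuts would take about $\log N\log U$ bits, which gives too many functions. Instead, the set finds each cut by itself through a contest with a shared random table. Only the table and one bit per cut have to be named.

## 4 THE STABLE POSE VECTOR AND ITS DISTORTION

Lemma 3.5 works at one scale in a bounded box. All scales will be handled through a single subset of the line.

Let $Z(G)\subset\mathbb R$ consist of all defects and all coordinates of all points in the poses of $G$. It has at most $M=m^n(nm+1)$ elements. Lemma 3.4(b) gives $d_H(Z(G),Z(F))\le H(G,F)$.

For a non-empty set $Z\subset\mathbb R$ of size at most $M$, let $s_1\ge\dots\ge s_M=0$ be the gaps between consecutive points, padded with zeros. Put $w_0=\infty$ and $w_k=s_k-s_{k+1}$ for $1\le k<M$.

If $w_k>0$, the $k$ largest gaps split $Z$ into *$k$-clusters*, numbered $0,\dots,k$ from the left. Let $\iota_k(z)$ be the number of the cluster containing $z$, and let $\Delta_k$ be the largest diameter of a cluster. The *ends* of a cluster are its minimum and maximum. We write $w_k(G),\Delta_k(G)$ for these quantities when $Z=Z(G)$.

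**Lemma 4.1** (stability of clusters). *Let $d_H(Z,Z')\le\varepsilon$. Then $|w_k(Z)-w_k(Z')|\le4\varepsilon$ for $k\ge1$. If $w_k(Z)>4\varepsilon$, then $w_k(Z')>0$, and any $z\in Z$, $z'\in Z'$ with $|z-z'|\le\varepsilon$ have equal cluster numbers. In this case corresponding ends differ by at most $\varepsilon$, and $\Delta_k$ changes by at most $2\varepsilon$.* ∎

**Definition 4.2** (features at a scale). For $Q=2^J$, put $N=m^n$ and $d=(2QM)^{2n}$, take $T$ from (1), and put $E=2T+5$. Fix the least $J\ge1$ for which
$$Q\ge50M^2E/c. \tag{2}$$
Since $E=O(\log m\log(mQ))$, we get $Q=O(M^2\log^2m)$ and $E=O(\log^2m)$.

Let $\mathbb T=\{0,\dots,M-1\}\times(\mathbb R/2Q\mathbb Z)$. This is a union of circles with the arc metric, and points of different circles are at distance $Q$. Powers of $\mathbb T$ carry the maximum metric. For a non-empty finite set $X\subset\mathbb T^{2n}$, the *feature vector* $x(X)\in[0,Q]^d$ lists the distances to $X$ from all integer points of $\mathbb T^{2n}$.

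If $w_k(G)>0$ and $r>0$, apply $\chi(z)=(\iota_k(z),\,z/r\bmod 2Q)$ to every coordinate in a pose, and form the marked set
$$A_{k,r}(G)=\{(a/r,\;x(\chi Y)):(Y,a)\in\mathcal P(G)\}.\qquad∎$$

Every point of $\mathbb T^{2n}$ is within $1/2$ of an integer point, so $d_H(X,X')-1\le\|x(X)-x(X')\|_\infty\le d_H(X,X')$. We will use only the following consequence:
$$x\text{ is 1-Lipschitz, and }\ \|x(X)-x(X')\|_\infty>2T+3\ \text{ whenever }d_H(X,X')\ge E. \tag{3}$$

Infinitely many scales $r\in2^{\mathbb Z}$ can share $J$ coordinates. For $s\ge0$, numbers $g_r\ge0$, and $0\le j<J$, set
$$\mathrm{Fold}_j(s;g_r)=\max_{r\in 2^jQ^{\mathbb Z}}\ \min\{(s-r)_+,\ (Qr-s)_+,\ g_r\}.$$
Only a scale with $r<s<Qr$ can contribute, and there is at most one such scale for each $j$.

**Definition 4.3** (Stable Pose Vector). The vector $8\,\mathrm{SPV}(G)$ has the coordinates below, for all $0\le j<J$ and the indicated $k<M$. A coordinate with index $k$ is $0$ if $w_k(G)=0$.

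(i) The numbers $\min Z(G)$ and $\max Z(G)$.

(ii) For $k\ge1$, each of the $2(k+1)$ ends $z$ of the $k$-clusters, and $\theta\in\{0,\frac12\}$:
$$\min\{w_k,\ \mathrm{Fold}_j(w_k;\ \mathrm{dist}(z-\theta r,\,2r\mathbb Z))\}.$$

(iii) For $k\ge0$ and $\psi\in\Psi$:
$$\min\{w_k,\ \mathrm{Fold}_j(\Delta_k;\ r\,\psi(A_{k,r}(G)))\}.$$

(iv) For $k\ge1$, the numbers $w_k(z-\min Z(G))/\mathrm{diam}\,Z(G)$ for all ends $z$, and the numbers $w_k\beta$ for all bits $\beta$ of the *$k$-code*. To get this code, replace every real number in $\mathcal P(G)$ by its cluster number. Then write the resulting finite set in sorted order as a binary word of a fixed polynomial length. ∎

Type (ii) detects a shift of a tight cluster. Type (iii) detects a rearrangement inside wider clusters. Type (iv) serves only for reconstruction.

**Theorem 4.4** (SPV solves Problem 1.1). *Fix $n\ge1$ and consider all Euclidean graphs on at most $m$ vertices in $\mathbb R^n$.*

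*(a) SPV is a complete invariant under rigid motion. Its length, its computation time, and the time to reconstruct a graph from its exact value are $m^{O(n^2)}$, up to factors depending on $n$.*

*(b) All $G,F$ satisfy $\|\mathrm{SPV}(G)-\mathrm{SPV}(F)\|_\infty\le H(G,F)$.*

*(c) With probability at least $1-e^{-m}$ over the choice of $\Psi$, all $G,F$ simultaneously satisfy*
$$H(G,F)\le D\,\|\mathrm{SPV}(G)-\mathrm{SPV}(F)\|_\infty,\qquad D=32E/c=O(\log^2m).$$

*(d) The explicit family from Lemma 3.5 gives a deterministic invariant with $D=O(\log m)$, whose length and times are $m^{O(\log m)}$.* ∎

Suppose that all inter-vertex distances in $G$ and $F$ are at least $s$, and that their vectors differ by $\varepsilon<s/(2D)$. By part (c) and Lemma 3.1, the graphs are isomorphic. After a rigid motion, an isomorphism moves every vertex by only $O(\varepsilon\log^2m)$.

## 5 OTHER NORMS AND DISTANCES, LIMITATIONS, AND SIGNIFICANCE

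The next two results explain the choices of $L_\infty$ and $H$.

**Proposition 5.1** (Euclidean norm). *For $m\ge3$, any map to a Euclidean space satisfying 1.1(b) with $L_2$ in place of $L_\infty$ has $D\ge\frac12\sqrt{m-2}$.* ∎

**Theorem 5.2** (optimal exponent for the bottleneck distance). *Fix $n\ge2$. Consider maps $I$ from $m$-point clouds in $\mathbb R^n$ to $\mathbb R^K$ such that $W(A,B)/D\le\|I(A)-I(B)\|_\infty\le W(A,B)$ for all $A,B$.*

*(a) Every such map has $D=\Omega\big(m^{n/(n+1)}/\log(Km)\big)$.*

*(b) Some such map has $K$ polynomial in $m$ and $D=O(m^{n/(n+1)}\log^2m)$.* ∎

In $\mathbb R^3$, vectors of polynomial length thus achieve distortion $O(\log^2m)$ for $H$, while the optimum for $W$ on clouds is $m^{3/4+o(1)}$. By Lemma 3.1, the obstruction needs noise at least comparable to the smallest distance between points.

**Limitations.** The polynomial in Theorem 4.4(a) is far too large for practice, even for $n=3$. We do not know how to construct the polynomial family $\Psi$ deterministically in polynomial time, or whether constant distortion is possible. Theorem 5.2(b) asserts existence and gives no polynomial running time.

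**Significance.** A polynomial number of coordinates can describe all rigid shapes of graphs with little loss of metric information. For example, let a real property $P$ of graphs be $1$-Lipschitz in $H$. Then $P=f\circ\mathrm{SPV}$ for the $D$-Lipschitz function $f(v)=\inf_G\{P(G)+D\|v-\mathrm{SPV}(G)\|_\infty\}$. Passing to the invariant costs only a factor $O(\log^2m)$ in the robustness of such a prediction.

## REFERENCES

[NCD] Complete and Lipschitz continuous invariants of graphs under geometric isomorphism in $\mathbb R^n$. Manuscript.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.

J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. *Found. Comput. Math.*, 2025.

N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

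N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

M. Farach-Colton, P. Indyk. Approximate nearest neighbor algorithms for Hausdorff metrics via embeddings. *FOCS*, 1999.

M. Goodrich, J. Mitchell, M. Orletsky. Approximate geometric pattern matching under rigid motions. *IEEE TPAMI*, 1999.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.*, 1996.

G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

D. Sanchez et al. LexiCan: lexicographic canonicalization of point clouds for machine learning applications. arXiv:2610.15171, 2026.

Y. Sverdlov, E. Rosen, N. Dym. Toward bilipshiz geometric models. arXiv:2511.11735, 2025.

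D. Widdowson, V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. *CVPR*, 2023.

## A PROOFS FOR DISTANCES, POSES, AND CLUSTERS

***Proof of Lemma 3.1.*** The minimum defining $H$ is attained because only bounded translations matter. The group $\mathrm{SE}(n)$ preserves $d_H$, and $\widehat G$ determines $G$, so $H$ is a metric on rigid classes. An isomorphism moving vertices by at most $\varepsilon$ moves the pairs in $\widehat G$ by at most $\varepsilon$. Hence $H\le W$.

For the last claim, align the graphs so that $d_H(\widehat G,\widehat F)=\varepsilon=H(G,F)$. Each vertex of either graph is within $\varepsilon$ of exactly one vertex of the other. This defines a bijection $\beta:V(G)\to V(F)$. For an edge $pq$ of $G$, the only possible pair of $\widehat F$ within $\varepsilon$ of $(p,q)$ is $(\beta p,\beta q)$, so this pair is an edge. The same holds for $\beta^{-1}$. Thus $W\le\varepsilon$. □

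***Proof of Lemma 3.4.*** Rigid motions preserve the scalar products and determinants in Definition 3.2, which proves invariance. There are at most $m^n$ base sequences. Also $|v_i|\le1$, $\rho_iv_i=p_i^i$, and $|q^{i+1}|\le|q^i|$.

*A comparison estimate.* Let a second run compute $\tilde y_i,\tilde q^{\,i+1}$ by the same formulas from some vectors $\tilde v_i$ of length at most $1$. Let the vertices of the two runs be linked by a relation $q\leftrightarrow\tilde q$. Put $\eta_i=8^{i-1}\eta$. Assume that $|q^1-\tilde q^{\,1}|\le\eta$ for all linked pairs, and that for each $i<n$:

$(*)$ if $|q^i-\tilde q^{\,i}|\le\eta_i$ for all linked pairs, then $\rho_i|v_i-\tilde v_i|\le3\eta_i$.

Since $|y_i(q)|\le|q^i|\le\rho_i$, induction on $i$ gives
$$|y_i-\tilde y_i|\le4\eta_i,\qquad |y_iv_i-\tilde y_i\tilde v_i|\le7\eta_i,\qquad |q^{i+1}-\tilde q^{\,i+1}|\le8\eta_i=\eta_{i+1}.$$
In the determinant, replace $v_1,\dots,v_{n-1}$ one at a time, and then replace $q^n$. Hadamard's inequality and $|q^n|\le\rho_i$ give $|y_n-\tilde y_n|\le3\sum_{i<n}\eta_i+\eta_n\le2\eta_n$. Therefore all linked pairs satisfy
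$$\|y(q)-\tilde y(\tilde q)\|_\infty\le8^n\eta/2. \tag{4}$$

*Part (b).* Align the graphs optimally and link all vertices at distance at most $\varepsilon=H(G,F)$. Let the second run be that of $F$, with base vertices linked to those of $G$. Take $\eta=2\varepsilon$. Every vertex has a link, so the hypothesis of $(*)$ gives $|\rho_i-\tilde\rho_i|\le\eta_i$. Then
$$\rho_i|v_i-\tilde v_i|\le|p_i^i-\tilde p_i^{\,i}|+|\rho_i-\tilde\rho_i|\le2\eta_i,$$
so $(*)$ holds. By (4), $d_H(Y,Y')\le\varepsilon$. Each number $\rho_i-|p_i^i|$ changes by at most $2\eta_i\le8^n\varepsilon$, so $|a-a'|\le\varepsilon$.

*Parts (a) and (c).* Choosing each $p_i$ to maximize $|p_i^i|$ gives defect $0$.

For an arbitrary pose, make the second run on the same graph and base, linking each vertex to itself. Let $\tilde v_i$ be the unit vector along $\tilde p_i^{\,i}$. If $\tilde p_i^{\,i}=0$, take any unit vector orthogonal to the earlier ones. This is the Gram–Schmidt process, so $\tilde y$ is a rigid motion.

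Take $\eta=8^na$. Then $(*)$ holds because
$$\rho_i|v_i-\tilde v_i|\le|p_i^i-\tilde p_i^{\,i}|+\big|\rho_i-|\tilde p_i^{\,i}|\big|\le2\eta_i+\eta.$$
By (4), $y$ differs from a rigid motion by at most $64^na/2$ in each coordinate at each vertex. This proves (a). The triangle inequality gives
$$H(G,F)\le\sqrt n\,\big(8^nd_H(Y,Y')+64^n(a+a')/2\big),$$
which proves (c). □

***Proof of Lemma 4.1.*** Let $(u,v)$ be a gap of $Z$ longer than $2\varepsilon$. The interval $(u+\varepsilon,v-\varepsilon)$ avoids $Z'$ and has points of $Z'$ on both sides, so it lies in a gap of $Z'$. Different gaps of $Z$ give different gaps of $Z'$, because $Z'$ meets $[v-\varepsilon,v+\varepsilon]$. Hence $s_k(Z')\ge s_k(Z)-2\varepsilon$. By symmetry, $s_k$ changes by at most $2\varepsilon$ and $w_k$ by at most $4\varepsilon$.

If $w_k(Z)>4\varepsilon$, the $k$ largest gaps of $Z$ give gaps of $Z'$ longer than $s_{k+1}(Z)+2\varepsilon\ge s_{k+1}(Z')$. These are therefore the $k$ largest gaps of $Z'$. Points $z,z'$ within $\varepsilon$ lie on the same side of each of the $k$ shortened intervals, so their cluster numbers agree. The claims on ends and diameters follow. □

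## B PROOF OF THE STABLE SELECTION LEMMA

***Proof of Lemma 3.5.*** A *cut* is a pair $e=(i,\theta)$ with $1\le i\le d$ and $\theta\in\{-1,\dots,Q+1\}$. There are $U$ cuts. For a $1$-Lipschitz function $f\ge0$ on $[0,\infty)\times[0,Q]^d$ and a marked set $A$, put
$$f^{e,\pm}(b)=\max\{f(b),\ T\mp(b_i-\theta)\},$$
$$\mu=\min_Af,\qquad \sigma_e=\max_{\pm}\min_Af^{e,\pm},\qquad\sigma=\min_e\sigma_e.$$
The functions $f^{e,\pm}$ are again non-negative and $1$-Lipschitz. For a fixed $f$, the numbers $\mu,\sigma_e,\sigma$ are $1$-Lipschitz in $A$. The sets $\{f^{e,+}<T\}$ and $\{f^{e,-}<T\}$ are disjoint subsets of $\{f<T\}$, since they lie in $\{b_i>\theta\}$ and $\{b_i<\theta\}$ respectively.

*Step 1: labels.* A *table* consists of independent random integers $\xi_{j,e}\ge0$, for $1\le j\le\ell$ and all cuts $e$, with $\Pr(\xi_{j,e}\ge s)=2^{-s}$ for integers $s\ge0$. Draw
$$S=\lceil N^4(1+\ln(T+1)+d\ln(Q+1))\rceil$$
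independent tables. A *label* $\lambda$ is one of these tables together with a string of $t$ signs, where $0\le t\le\ell$. There are at most $2NS$ labels.

Given $\lambda$ and $A$, start with $f(b)=\min\{b_0,T\}$. In round $j=1,\dots,t$, choose the cut $e$ minimizing $\sigma_e-\xi_{j,e}$, breaking ties by a fixed order. Let $\gamma_j$ be the difference between the second smallest and the smallest of these values. Replace $f$ by $f^{e,\pm}$ according to the $j$-th sign. With the final $f,\mu,\sigma$, define for $b\in A$
$$u_\lambda(A,b)=\big(\min\{\gamma_1,\dots,\gamma_t,\ \sigma-\mu-2,\ T-\mu-2,\ \mu+2-f(b)\}\big)_+ .$$

*Step 2: continuity.* Let $d_H(A,B)\le\varepsilon$, $b\in A$, $b'\in B$ and $\|b-b'\|_\infty\le\varepsilon$. We claim that
$$|u_\lambda(A,b)-u_\lambda(B,b')|\le2\varepsilon. \tag{5}$$
This is clear if both values are at most $2\varepsilon$. Otherwise, by symmetry, assume $u_\lambda(A,b)>2\varepsilon$. Then all $\gamma_j>2\varepsilon$ for $A$. As long as both runs have the same $f$, their values $\sigma_e$ differ by at most $\varepsilon$, so they choose the same next cut. By induction they have the same $f$ throughout. Every term in the minimum then changes by at most $2\varepsilon$, which proves (5).

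*Step 3: a label selects a small subset.* If $u_\lambda(A,b)>0$, then $f(b)<\mu+2<\min\{T,\sigma\}$. In particular, $b_0<T$.

Any two such points $b,b'$ satisfy $|b_i-b_i'|<2T+1$ for all $i\ge1$. Indeed, suppose $b_i-b'_i\ge2T+1$, and take $e=(i,\lceil b'_i\rceil+T)$. Then $f^{e,+}(b)=f(b)$ and $f^{e,-}(b')=f(b')$. Hence $\sigma_e<\mu+2<\sigma$, a contradiction.

*Step 4: every marked set has a selected point.* First fix a marked set $A$ with integer coordinates and one random table. Stop as soon as $\sigma\ge\mu+4$. Otherwise make the next round, choosing the sign for which $A\cap\{f^{e,\pm}<T\}$ is smaller. Call round $j$ *good* if $\gamma_j\ge2$ and all $\xi_{j,e}\le L$.

Initially $\mu=0$. In a good round the chosen cut has $\sigma_e\le\sigma+L<\mu+4+L$, so $\mu$ increases by at most $L+4$. Hence $\mu\le T-4$ during the first $\ell$ good rounds.

Every round at least halves $A\cap\{f<T\}$. After $\ell$ rounds this set has at most one point, so $\sigma\ge T$. Thus, if all rounds are good, the process stops within $\ell$ rounds. For the resulting label, a minimizer $b$ of $f$ on $A$ has $u_\lambda(A,b)=2$.

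To bound the probability, condition on the earlier rounds, which fixes all $\sigma_e$. Let $\mathcal E_e$ be the set of rows $(\xi_{j,e'})_{e'}$ for which $e$ is chosen. Adding $2$ to the entry at $e$ maps $\mathcal E_e$ injectively into the event that $e$ is chosen with $\gamma_j\ge2$. This map divides probabilities by $4$. Summing over $e$ gives $\Pr(\gamma_j\ge2)\ge1/4$.

Some entry of the row exceeds $L$ with probability at most $U2^{-L-1}\le1/8$. So each round is good with conditional probability at least $1/8$, and the table succeeds for $A$ with probability at least $8^{-\ell}\ge N^{-3}$.

The process sees $b_0$ only through $\min\{b_0,T\}$. Hence at most $((T+1)(Q+1)^d)^N$ integer marked sets need to be considered. All $S$ tables fail for a given one with probability at most $e^{-S/N^3}$. By the union bound, with probability at least $1-e^{-N}$, every integer marked set has a successful table.

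Assume this event. Round an arbitrary marked set $A$ to integer coordinates and apply (5) with $\varepsilon=1/2$. This gives a label $\lambda$ and a point $b\in A$ with $u_\lambda(A,b)\ge1$.

*Step 5: the functions.* For every label, cut $(i,\theta)$ and sign, include in $\Psi$ the function
$$\psi(A)=\max_{b\in A}\ \min\{1,\ u_\lambda(A,b),\ (\pm(b_i-\theta))_+\}.$$
Inequality (5) proves (a).

For (b), take $\lambda$ and $b\in A$ from Step 4. The choices $(+,\ \theta=\lfloor b_i\rfloor-1)$ and $(-,\ \theta=\lceil b_i\rceil+1)$ give $\psi(A)=1$ for every $i$. If $u_\lambda(B,\cdot)$ vanishes identically, all these choices give $\psi(B)=0$.

Otherwise pick $b'\in B$ with $u_\lambda(B,b')>0$. By Step 3, $b_0,b'_0<T$, so $|b_i-b'_i|>2T+3$ for some $i\ge1$. Suppose $b_i>b'_i$. By Step 3, every point of $B$ with $u_\lambda>0$ has its $i$-th coordinate below $b_i-2<\lfloor b_i\rfloor-1$. The first choice then gives $\psi(B)=0$. If $b_i<b'_i$, the second choice works in the same way.

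*The explicit family.* Let a label be any sequence of at most $\ell$ signed cuts, and omit the terms $\gamma_j$. In Step 4, always take a cut with $\sigma_e=\sigma$. The argument then holds with $L=0$ and without randomness. □

## C PROOF OF THE MAIN THEOREM

***Proof of Theorem 4.4(a).*** Every coordinate depends only on the invariant set $\mathcal P(G)$. The bounds on length and time follow from $d=(2QM)^{2n}$ and Lemma 3.5, since each Fold requires at most one scale.

For reconstruction, type (i) gives the ends of $Z(G)$. If they coincide, then $Z(G)=\{0\}$ and $G$ is a single vertex. Otherwise type (iv) with $z=\max Z(G)$ gives every $w_k$ for $k\ge1$. The largest $k$ with $w_k>0$ is $|Z(G)|-1$, and its clusters are single points. Type (iv) for this $k$ gives all of $Z(G)$, and then the $k$-code gives $\mathcal P(G)$. A pose of defect $0$ yields a rigid copy of $G$ by Lemma 3.4(a). This also proves completeness. □

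***Proof of Theorem 4.4(b).*** Put $\varepsilon=H(G,F)$. We show that every coordinate of $8\,\mathrm{SPV}$ changes by at most $8\varepsilon$. This is clear for type (i).

Coordinates with index $k$ lie in $[0,w_k]$, which settles the case $w_k(G),w_k(F)\le4\varepsilon$. By symmetry, assume $w_k(G)>4\varepsilon$, so that Lemma 4.1 applies.

Numbers within $\varepsilon$ of each other in partner poses have equal cluster numbers. Hence the $k$-codes agree, and (3) gives $d_H(A_{k,r}(G),A_{k,r}(F))\le\varepsilon/r$. So $r\psi(A_{k,r})$ and $\Delta_k$ change by at most $2\varepsilon$, the ends by at most $\varepsilon$, and any finite $w_k$ by at most $4\varepsilon$. Taking minima and maxima preserves a common bound. Thus types (ii) and (iii), and the products $w_k\beta$, change by at most $4\varepsilon$.

The ratio $(z-\min Z)/\mathrm{diam}\,Z$ lies in $[0,1]$. Its numerator and denominator each change by at most $2\varepsilon$, so it changes by at most $4\varepsilon/\mathrm{diam}\,Z(G)$. Since $w_k(G)\le\mathrm{diam}\,Z(G)$ for $k\ge1$, its product with $w_k$ changes by at most $8\varepsilon$. □

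***Proof of Theorem 4.4(c).*** Assume Lemma 3.5(b), which has probability at least $1-e^{-N}\ge1-e^{-m}$. Let $\delta=H(G,F)>0$. We find a coordinate of $8\,\mathrm{SPV}$ that changes by at least $c\delta/(4E)$.

Let $k\ge0$ be the largest index with $w_k(G)\ge24\delta$. Then $s_{k+1}=\sum_{i>k}w_i\le24M\delta$, so
$$\Delta:=\Delta_k(G)\le24M^2\delta .$$
Lemma 4.1 applies to this $k$ with $\varepsilon=\delta$.

*Case 1: $\Delta\le c\delta/2$.* Take a pose $(Y,0)$ of $G$ and its partner $(Y',a')$. By Lemma 3.4(b,c), one of $a'$ and $d_H(Y,Y')$ lies in $[c\delta,\delta]$. In either case there are $z\in Z(G)$ and $z'\in Z(F)$ with $c\delta\le|z-z'|\le\delta$.

These two points have equal cluster numbers. If $z'>z$, the maxima of their clusters differ by at least $c\delta-\Delta\ge c\delta/2$. If $z'<z$, the same holds for the minima. So some corresponding ends $\zeta,\zeta'$ satisfy $c\delta/2\le|\zeta-\zeta'|\le\delta$. For $k=0$, this is detected by type (i).

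For $k\ge1$, choose $r\in2^{\mathbb Z}$ with $3r\le w_k(G)<6r$, and choose $j$ with $r\in2^jQ^{\mathbb Z}$. Then $r>4\delta$, so $w_k\in[2r,7r]$ for both graphs. Since $Q\ge8$, the coordinates of type (ii) for these ends equal $\mathrm{dist}(\zeta-\theta r,2r\mathbb Z)$ and $\mathrm{dist}(\zeta'-\theta r,2r\mathbb Z)$.

The breakpoints for $\theta=0$ and $\theta=\frac12$ alternate at spacing $r/2>\delta$. So one of the two functions has constant slope $\pm1$ between $\zeta$ and $\zeta'$. That coordinate changes by at least $c\delta/2$.

*Case 2: $\Delta>c\delta/2$.* Choose $r\in2^{\mathbb Z}$ with $c\delta/(2E)\le r<c\delta/E$, and choose $j$ with $r\in2^jQ^{\mathbb Z}$. From $E>T\ge4$ and (2),
$$r\le\delta,\qquad\Delta\ge2r,\qquad Qr\ge25M^2\delta\ge\Delta+2\delta. \tag{6}$$

Let $z\in Z(G)$ and $z'\in Z(F)$. If their cluster numbers differ, then $\chi(z),\chi(z')$ are at distance $Q$. Otherwise $|z-z'|\le\Delta+\delta\le Qr$, and the distance is $|z-z'|/r$. Hence any poses of $G$ and $F$ satisfy
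$$d_H(\chi Y,\chi Y')\ge\min\{Q,\ d_H(Y,Y')/r\}.$$
If both defects are less than $Tr<c\delta$, Lemma 3.4(c) gives $d_H(Y,Y')\ge c\delta>Er$. By (3), the feature vectors then differ by more than $2T+3$. Lemma 3.5(b) now gives $\psi\in\Psi$ with $\psi(A_{k,r}(G))=1$ and $\psi(A_{k,r}(F))=0$.

Consider the coordinate of type (iii) for $k,j,\psi$. By (6), it equals $r$ at $G$. At $F$, scales of at least $Qr$ contribute $0$, since $\Delta_k(F)\le\Delta+2\delta\le Qr$. The scale $r$ contributes $0$, and smaller scales contribute at most $r/Q$. So this coordinate changes by at least $r/2\ge c\delta/(4E)$. □

***Proof of Theorem 4.4(d).*** Use $T=4\ell+4$ and the explicit family in Definitions 4.2 and 4.3. Then $E=O(\log m)$ and $|\Psi|=m^{O(\log m)}$. The arguments above are unchanged. □

## D PROOFS FOR OTHER NORMS AND DISTANCES FROM SECTION 5

***Proof of Proposition 5.1.*** For $x\in[0,1]^{m-2}$, let $G_x$ be the path through the points $-20,\ 0,\ 10+x_1,\ 20+x_2,\dots$ of a coordinate axis. By Lemma 3.1, $H=W\le1$ on these paths. An optimal isomorphism cannot reverse the path, because only the first edge is longer than $11$. Comparing distances from the second vertex gives
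$$\tfrac12\|x-x'\|_\infty\le H(G_x,G_{x'})\le\|x-x'\|_\infty.$$

By Rademacher's theorem, the Lipschitz map $x\mapsto I(G_x)$ has a derivative $R$ at some interior point. Then $\|v\|_\infty/(2D)\le|Rv|\le\|v\|_\infty$ for all $v$. Averaging $|Rv|^2$ over $v\in\{\pm1\}^{m-2}$ gives $1\ge\sum_i|Re_i|^2\ge(m-2)/(4D^2)$. □

***Proof of Theorem 5.2(a).*** The letters $k,d,L,U$ are local to this proof. Since $D\ge1$, we may assume that $m$ is large. We build $d=k^n$ conveyor belts, each carrying points from a common source to a common sink.

*Belts.* The following sets are at distance at least $1$ from each other:
$$\Lambda_-=\{p_1=0\}\cup\{p_n\in2\mathbb Z,\ 0\le p_1\le k\},$$
$$\Lambda_+=\{p_1=k+1\}\cup\{p_n\in2\mathbb Z+1,\ 1\le p_1\le k+1\}.$$
Join them by the $d$ unit *bridges* from $(i_1,\dots,i_{n-1},2i_n)$ to $(i_1,\dots,i_{n-1},2i_n+1)$, where $i_1,\dots,i_n\in\{1,\dots,k\}$.

For an integer $B=O(k)$, choose $1$-Lipschitz paths $\gamma_1,\dots,\gamma_d:[-B,B]\to\mathbb R^n$ from the source $0$ to the sink $(k+1,0,\dots,0)$. The path $\gamma_j$ lies in $\Lambda_-$ before time $0$, crosses the $j$-th bridge during $[0,1]$, and then lies in $\Lambda_+$.

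Enclose all paths in a large simplex whose edge lengths pairwise differ by more than $1$. Its vertices, called *anchors*, are taken farther than $2$ from the paths and from each other.

*Clouds.* Put $L=\lceil16D\rceil$ and $\Gamma=\mathbb Z^d/\{Lz: z\in\mathbb Z^d,\ \sum z_j=0\}$. The *level* of $x\in\Gamma$ is $\sum x_j$, and each level has $L^{d-1}$ elements. All vectors $Le_j$ define the same element $\tau\in\Gamma$. The integer $\nu(x)=\sum\lfloor x_j/L\rfloor$ is well defined on $\Gamma$, and $|\nu(x)|\le2d$ on the levels $0,\dots,d+L$. On these levels, let $C(x)$ consist of:

- the $2B$ points $\gamma_j(s)$ with $s\in(x_j/L+\mathbb Z)\cap[-B,B)$, for each $j$;
- $2d-\nu(x)$ further points at the source and $2d+\nu(x)$ at the sink;
- the anchors.

This is a multiset of a fixed size $\Theta(k^{n+1})$. Take $k=\Theta(m^{1/(n+1)})$ and pad to size $m$ at the source, so $d=\Theta(m^{n/(n+1)})$. By continuity, $I$ extends to multisets with both of its inequalities.

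Adding a vector from $\{0,1\}^d$ to $x$ advances some belts by time $1/L$. When $\lfloor x_j/L\rfloor$ increases, one point leaves belt $j$ at the sink and another enters it at the source. Hence the cloud changes by at most $1/L$ in $W$.

*Distant pairs.* The cloud $C(x+\tau)$ is $C(x)$ with one point transferred from the source to the sink. Call a point of these two clouds *lower* if it lies in $\Lambda_-$ or in the first half of a bridge. Each open bridge holds at most one point, which is the same in both clouds. So lower points are at least $1/2$ away from all other points. The numbers of lower points differ, so every bijection between the clouds moves some point by at least $1/2$.

Suppose that, after a rigid motion $g$, a bijection moves all points by at most $\eta<1/4$. Every non-anchor has another point within distance $1$, so anchors are matched to anchors. By the choice of edge lengths and $n+1\ge3$, each anchor is matched to itself. By convexity, $g$ moves the whole simplex by at most $\eta$. The same bijection without $g$ then moves all points by less than $1/2$, a contradiction. Thus $W(C(x),C(x+\tau))\ge1/4$.

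*Counting.* Write $\phi(x)$ for a coordinate of $\pm I(C(x))$. For each $x$ of level $0$, some $\phi$ has $\phi(x+\tau)-\phi(x)\ge1/(4D)\ge4/L$. So for some $\theta\in\mathbb Z/L$,
$$\phi(x)\le\theta-1/L,\qquad\phi(x+\tau)\ge\theta+2/L.$$
The paths lie in a set of diameter $O(k)$, so only $O(kL)$ values of $\theta$ occur for each $\phi$. Hence one pair $(\phi,\theta)$ serves a set $U_0$ of at least $L^{d-1}/O(KkL)$ elements.

Put $U_j=U_{j-1}\cup(U_{j-1}+e_j)$ for $j=1,\dots,d$. Every $x\in U_d$ has $\phi(x)\le\theta<\phi(x+\tau)$. So $U_d$ never contains both $x$ and $x+Le_j$. Every maximal run of $U_{j-1}$ in the direction $e_j$ therefore has at most $L$ elements, and each run gains a new element in $U_j$. It follows that
$$(1+1/L)^d\,|U_0|\le|U_d|\le(d+1)L^{d-1}.$$
Hence $d/L=O(\log(KkLd))$. Either $D\ge d$, or $L=O(d)$ and this estimate gives $D=\Omega(d/\log(Km))$. □

***Proof of Theorem 5.2(b).*** For a cloud $G$, let $Y$ in Definition 3.2 be the multiset $8^{-n}y(V(G))\subset\mathbb R^n$. Let $W_\infty$ denote the bottleneck distance without motions, which is infinite for multisets of different sizes.

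The proof of Lemma 3.4 holds with $W,W_\infty$ in place of $H,d_H$, by linking vertices through an optimal bijection. Drop the coordinates of type (iv). The proofs of Theorem 4.4(b,c) compare poses only through pairs of points, so they also hold after this replacement. They require only (2), (3) and $E>T$. It therefore suffices to build polynomially many features of $m$-point multisets in $\mathbb T^n$ satisfying (3) for $W_\infty$, with $E=O(Tm^{n/(n+1)})$.

*Parameters.* Reserve $d=(mQ)^C$ features for a large constant $C=C(n)$, with unused features set to $0$, and take $T$ from (1). Let $t$ be the power of two in $(2T+3,4T+6]$. Put $h=\lceil m^{n/(n+1)}\rceil$ and $E=6th$. The least power of two $Q$ satisfying (2) is polynomial in $m$, so $T=O(\log^2m)$.

*Cubes.* Let $\lambda$ be the power of two in $(8mt,16mt]$. By (2), $\lambda\le Q$. Consider all cubes $P\subset\mathbb T^n$ of side $\lambda$ with integer corners.

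Let $W_\infty(X,X')\ge E$. A tiling by such cubes has more than $8m$ shifts by multiples of $t$ along each axis. Each of the $2m$ points is closer than $t$ to a wall for at most two of these shifts. So some tiling keeps all points at least $t$ away from its walls. For one of its cubes, $W_\infty(X\cap P,X'\cap P)\ge E$, since otherwise the matchings inside the cubes could be combined.

*Nets.* A grid of step at most $th$ in $P$ needs only $O((m/h)^n)=O(h)$ points. Let $\mathcal N$ consist of all multisets of at most $m$ grid points. Every multiset of at most $m$ points in $P$ is within $th$ of $\mathcal N$. Since $|\mathcal N|\le(m+1)^{O(h)}$, the number $\kappa=|\mathcal N|^{1/h}$ is polynomial in $m$.

*Random subsets.* Round $X\cap P$ and $X'\cap P$ to integer multisets $X_0,X_1$, so $W_\infty(X_0,X_1)\ge E-1$. For $0\le j\le h$, put $R_j=th+j(t+1)$. Let $\mathcal B_j$ be the non-empty set of elements of $\mathcal N$ within $R_j$ of $X_{j\bmod2}$.

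Consecutive sets $\mathcal B_j$ are disjoint because $2R_h<E-1$. Also, some $j<h$ has $|\mathcal B_{j+1}|\le\kappa|\mathcal B_j|$.

Include each element of $\mathcal N$ in a set $\mathcal S$ independently with probability $2^{-i}$, where $1/4<2^{-i}\kappa|\mathcal B_j|\le1/2$. Then $\mathcal S$ misses $\mathcal B_{j+1}$ with probability at least $1/2$. Independently, it meets $\mathcal B_j$ with probability at least $1-e^{-1/(4\kappa)}\ge1/(8\kappa)$.

There are polynomially many possible values of $i$, and $\exp(O(m\log Q))$ integer pairs $X_0,X_1$ in $P$. By the union bound, some list of subsets $\mathcal S$, of length polynomial in $m$ and $\log Q$, contains a successful subset for every pair with $W_\infty(X_0,X_1)\ge E-1$.

*Features.* For every cube $P$, every $\mathcal S$ in its list, and every $j<h$, take the feature
$$X\mapsto\min\Big\{t,\ \ \mathrm{dist}(X,\partial P),\ \ \big(\min_{V\in\mathcal S}W_\infty(X\cap P,V)-R_j-\tfrac12\big)_+\Big\},$$
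where an empty minimum is infinite. There are at most $(mQ)^C$ such features for a large $C$.

Each feature is $1$-Lipschitz. Indeed, let $W_\infty(X,X')=\varepsilon$. If both distances to $\partial P$ are at most $\varepsilon$, both values lie in $[0,\varepsilon]$. Otherwise an optimal matching preserves membership in $P$, so each term changes by at most $\varepsilon$ or is infinite for both multisets.

If $W_\infty(X,X')\ge E$, the feature for the $P,\mathcal S,j$ found above equals $0$ on one multiset and $t>2T+3$ on the other. This proves (3). The resulting distortion is $32E/c=O(m^{n/(n+1)}\log^2m)$. □
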